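\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=2cm,vmargin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,tabularx,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Can any learner beat halving on halfspaces?\\ Sharp Littlestone dimensions for arbitrary point sets}
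\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online learner that takes a majority vote over $N$ candidate hypotheses makes at most $\lg N$ mistakes. For a general class this counting bound can be arbitrarily far above the optimum, which is the Littlestone dimension. For halfspaces, the leading term of the optimum was known only on special domains. We determine it for every finite point set in fixed dimension. If vectors of rank $r$ admit $N$ linear dichotomies, an adversary can force $\lg N-O(r^3\lg r+r^2\lg\lg N)$ mistakes, with no assumption on margins, precision or general position. In particular, all sets of $n$ points in general position in $\R^d$ cost $d\lg n+O_d(\lg\lg n)$ mistakes. The proof finds a slightly distorted grid inside any real hyperplane arrangement and wins a bisection game on it. A second argument allows the dimension to grow. It shows that halfspaces on the grid $[q]^d$ cost $(1+o(1))d^2\lg q$ mistakes, and so closes the factor-two gap left by Maass and Tur\'an for Boolean threshold functions. In both settings, randomisation saves a factor of two asymptotically, and no more.
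\end{abstract}

\noindent\textbf{Keywords:} Online learning; Littlestone dimension; Halving algorithm; Halfspaces; Hyperplane arrangements

\section{Introduction}

A scoring rule adds up weighted features and compares the total with a threshold. When such a rule is learned online, the inputs often come from a known finite set, such as a catalogue of items or the quantised readings of a few sensors. The number of mistakes that a learner must be prepared to make then depends on the geometry of that set. We ask which feature of the geometry decides it.

For any class $H$, the best deterministic mistake bound is the Littlestone dimension $\Ldim(H)$, and the halving algorithm shows that $\Ldim(H)\le\lg|H|$ \cite{littlestone,angluin}. The two sides can be far apart: $n$ singletons have dimension $1$. Halfspaces have been analysed on particular domains. On the Boolean cube $\{0,1\}^d$, Maass and Tur\'an \cite{mt94} proved a lower bound of $\binom d2$, about half of the counting bound. Daga and Ramu \cite{daga} recently found exact formulas for intervals and for binary sequences with few switches. Sequences with at most $d$ switches are the halfspaces on points of the moment curve in $\R^d$, and their results place the dimension of this class within $O_d(1)$ of the counting bound. They also observed that, for intervals on fewer than $10^5$ points, the rounded counting bound is often one too large and never more.

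Their adversary exploits the order of the line, which gives each switch a binary search of its own. A general point set has no such order, and it may contain many collinearities and other dependencies. We show that the near-agreement with counting survives nonetheless. In fixed dimension, the number of dichotomies determines the optimal mistake bound up to a doubly logarithmic term.

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and $\lg=\log_2$. Implied constants are absolute unless a subscript says otherwise. Two forms of the class are used.
\begin{itemize}[leftmargin=*]
\item \emph{Linear dichotomies.} For a finite set $X$ of nonzero real vectors, $H(X)$ consists of the functions $x\mapsto\mathbf 1[\ip wx>0]$ on $X$, where $w$ is orthogonal to no member of $X$.
\item \emph{Affine halfspaces.} For a finite $\Omega\subset\R^d$, $\HS(\Omega)$ consists of the indicator functions of affine halfspaces, restricted to $\Omega$. It is the class $H(X)$ for $X=\{(1,x):x\in\Omega\}$.
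\end{itemize}

\paragraph{Main results.} The first theorem applies to every real configuration.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $X$ is a finite set of nonzero real vectors of rank $r\ge2$ and $N=|H(X)|$, then
\[
\lg N-C\bigl(r^3\lg r+r^2\lg\lg N\bigr)\ \le\ \Ldim(H(X))\ \le\ \lg N .
\]
\end{theorem}

\begin{corollary}\label{cor:fixed}
For every set $\Omega$ of $n\ge4$ points in $\R^d$,
\[
\Ldim(\HS(\Omega))=\lg|\HS(\Omega)|-O_d(\lg\lg n).
\]
If $\Omega$ is in general position, then $\Ldim(\HS(\Omega))=d\lg n+O_d(\lg\lg n)$.
\end{corollary}

\paragraph{Growing dimension.} On the Boolean cube the error term of Theorem~\ref{thm:main} exceeds $\lg N$. A different adversary covers this case, and together the two arguments settle all integer grids.

\begin{theorem}\label{thm:grid}
Let $q\ge2$ and $d\ge1$ vary in any way with $q^d\to\infty$. Then
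\[
\Ldim\bigl(\HS([q]^d)\bigr)=(1+o(1))\,d^2\lg q .
\]
In particular, the optimal mistake bound for threshold functions of $d$ Boolean variables is $(1+o(1))d^2$.
\end{theorem}

Let $\RL(H)$ denote the optimal expected number of mistakes of a randomised learner.

\begin{corollary}\label{cor:random}
In the setting of Theorem~\ref{thm:main}, $\RL(H(X))=\frac12\lg N-O(r^3\lg r+r^2\lg\lg N)$. In the setting of Theorem~\ref{thm:grid}, $\RL(\HS([q]^d))=(\frac12+o(1))d^2\lg q$.
\end{corollary}

Earlier work is discussed in Section~\ref{sec:related}, and the cited tools are stated in Section~\ref{sec:prelim}. Theorem~\ref{thm:main} takes four steps. Section~\ref{sec:families} finds subsets of $X$ whose sizes multiply to nearly $N$. Section~\ref{sec:blocks} shrinks them to blocks of nearly parallel hyperplanes in the space of weights. Section~\ref{sec:levels} uses the levels of these blocks as coordinates, in which most hyperplanes stay close to coordinate thresholds at every scale. Section~\ref{sec:game} solves the resulting game on a grid. Theorem~\ref{thm:grid} is proved in Section~\ref{sec:high}. Sections~\ref{sec:det} and~\ref{sec:random} draw the consequences for learners, and Section~\ref{sec:open} lists what remains open.

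\section{Related work}\label{sec:related}

Table~\ref{tab:comparison} compares the closest results with ours.

\begin{table}[!htbp]
\centering
\caption{The closest earlier results and the questions they leave.}
\label{tab:comparison}
\footnotesize
\begin{tabularx}{\textwidth}{|Y|Y|Y|Y|}
\hline
\textbf{Work} & \textbf{Setting} & \textbf{Key finding} & \textbf{Gap addressed here}\\ \hline
Littlestone \cite{littlestone}; Angluin \cite{angluin} & Finite classes & At most $\lg|H|$ mistakes & Accuracy for halfspaces\\ \hline
Maass and Tur\'an \cite{mt94} & Halfspaces on $[q]^d$ & $\Theta(d^2\log q)$; at least $\binom d2$ for $q=2$ & The leading term\\ \hline
Zuev \cite{zuev} & Boolean threshold functions & There are $2^{(1+o(1))d^2}$ & A mistake tree with that many leaves\\ \hline
Daga and Ramu \cite{daga} & Intervals; the moment curve & Exact formulas & Other point sets\\ \hline
\textbf{This work} & \textbf{All point sets in fixed dimension; all grids} & $\boldsymbol{\Ldim=(1-o(1))\lg|H|}$ & \\ \hline
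\end{tabularx}
\end{table}

\subsection{Mistake bounds and counting bounds for halfspaces}

For a chain of thresholds the rounded counting bound is exact \cite{mt92}. Since the dimension adds over products, the same holds up to a constant for any fixed number of independent chains. The formulas of \cite{daga} account for the interaction between such chains on a line. They are far more precise than ours on that domain. Our concern is the leading term on domains where no product of chains is given.

On the counting side, $n$ points in $\R^d$ admit at most $2\sum_{i\le d}\binom{n-1}i\le2n^d$ dichotomies, and the first bound is attained in general position \cite{cover}. Zuev \cite{zuev} showed that its logarithm is asymptotically correct for the Boolean cube. A mistake tree of depth $D$ needs $2^D$ hypotheses, so Theorem~\ref{thm:grid} strengthens his theorem, and our proof does not use it.

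\subsection{Nearly parallel families and levels}

In the plane, a pair of mutually avoiding point sets provides two independent chains. Valtr \cite{valtr} showed that the largest such pairs can have size $O(\sqrt n)$, which would give only half of the answer in Corollary~\ref{cor:fixed}. Pach, Rubin and Tardos \cite{prt} constructed \emph{almost} avoiding pairs of linear size in their work on crossing families. Gehrunger \cite{gehrunger} then obtained crossing families of linear size by passing to levels of the dual arrangement, where each defect is charged to a single level.

Both ideas are used below. The kinks of Section~\ref{sec:blocks} generalise the defects of these papers, and Section~\ref{sec:levels} charges each kink to one edge of a grid. The unique intersection of levels taken from well-separated families is the generalised ham-sandwich theorem of \cite{bhj,steiger}; we reprove the form we need. Our blocks also have the same-type property of B\'ar\'any and Valtr \cite{bv}. We build them from cuttings \cite{clarkson,hw} and Matou\v sek's test sets \cite{matousek}.

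\subsection{Degenerate configurations and limited independence}

Beck \cite{beck} and Lund \cite{lund} estimated the number of flats spanned by a real point set. The rank condition of Section~\ref{sec:families} is the one behind the Dilworth truncation of a matroid, and it is closely related to Lund's essential dimension. Section~\ref{sec:high} uses the pairwise independence of modular subset sums, as in \cite{impagliazzo}, and the principle that bounded independence fools halfspaces \cite{dgjsv}. The required statements are proved here.

\subsection{Research gaps and contributions}

The work above leaves two questions. The first is whether some point sets allow a learner to save a fixed fraction of the counting bound, however many points they have. Theorem~\ref{thm:main} rules this out in every fixed dimension. The second is where the optimum for Boolean threshold functions lies between $d^2/2$ and $d^2$. Theorem~\ref{thm:grid} shows that it lies at the upper end. We know of no earlier answer to either question.

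\section{Preliminaries}\label{sec:prelim}

A \emph{query} is a point presented by the adversary for which both labels are consistent with the labels given so far.

\begin{fact}[\cite{littlestone}]\label{fact:game}
If the adversary can make at least $D$ queries whatever the labels are, then $\Ldim(H)\ge D$. The dimension is monotone under inclusion of classes, and $\Ldim(H)\le\lg|H|$.
\end{fact}

Given a linear order on $X$, a \emph{broken circuit} is a minimal linearly dependent subset with its first element removed.

\begin{fact}[Whitney and Zaslavsky; see \cite{zaslavsky,orlik}]\label{fact:nbc}
Suppose that no two members of $X$ are parallel. For every order on $X$, the number of subsets containing no broken circuit is $|H(X)|$. These subsets are linearly independent.
\end{fact}

For subspaces $U_1,\dots,U_k$ and $S\subseteq[k]$, put $U_S=\sum_{i\in S}U_i$.

\begin{fact}[Rado \cite{rado}]\label{fact:rado}
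There are linearly independent vectors $u_i\in U_i$, $i\in[k]$, if and only if $\dim U_S\ge|S|$ for all $S$.
\end{fact}

\begin{fact}[Nets \cite{hw,behw}]\label{fact:net}
The sets $\{v\in\R^p:\ip vx>0>\ip vy\}$, for $x,y\in\R^p$, have VC dimension $O(p)$. Hence, for $0<\varepsilon\le\frac12$, the support of any finitely supported probability measure contains $O(p\varepsilon^{-1}\lg(1/\varepsilon))$ points that meet all such sets of measure greater than $\varepsilon$.
\end{fact}

\begin{lemma}[Multilinear forms]\label{lem:multi}
Let $f$ be a nonzero multilinear form on $U_1\times\dots\times U_k$. Let $a_i\in U_i$ be independent random vectors, each lying in any given proper subspace of $U_i$ with probability at most $\varepsilon$. Then $\Pr[f(a_1,\dots,a_k)=0]\le k\varepsilon$.
\end{lemma}
\begin{proof}
Substitute the vectors one at a time. While the form in the remaining variables is nonzero, the values of the next variable that make it vanish identically form a proper subspace.
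\end{proof}

\section{From point sets to expanding families}\label{sec:families}

Parallel vectors always receive equal or always receive opposite labels, so deleting one of them changes neither $N$ nor the dimension. We therefore assume that $X$ spans $\R^r$ and has no parallel pair. Then $|X|\le N$ by Fact~\ref{fact:nbc}, since no singleton is a broken circuit.

\begin{definition}
A nonempty set $P$ of vectors is \emph{$\delta$-spread} if every proper subspace of $\spn P$ contains at most $\delta|P|$ of its members. Let $P_1,\dots,P_k$ be sets of vectors, with repetitions allowed, and let $U_i=\spn P_i$. The family is \emph{expanding} if
\[
\dim U_S\ge|S|+1\qquad(\emptyset\ne S\subseteq[k]),
\]
and a nonempty $S$ is \emph{tight} if equality holds. An expanding family is \emph{nested} if every $i$ lies in a tight set $S_i$ with $|P_j|\ge|P_i|$ for all $j\in S_i$.
\end{definition}

\begin{lemma}\label{lem:tight}
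In an expanding family, the union and the intersection of two intersecting tight sets are tight.
\end{lemma}
\begin{proof}
We have $\dim U_{S\cup S'}+\dim U_{S\cap S'}\le\dim U_S+\dim U_{S'}=|S\cup S'|+|S\cap S'|+2$. Expansion forces equality in both terms.
\end{proof}

\begin{proposition}\label{prop:family}
Let $0<\delta\le\frac12$, $M\ge1$ and $J=1+\delta^{-r}\ln N$. There is a nested expanding family $P_1,\dots,P_k$ of $\delta$-spread subsets of $X$, with $0\le k<r$ and $|P_i|\ge4M$, such that
\[
\sum_{i=1}^k\lg|P_i|\ \ge\ \lg N-2r\lg(5MJ).
\]
\end{proposition}
\begin{proof}
\emph{Pieces.} If a nonempty set is not $\delta$-spread, pass to its intersection with a proper subspace that holds more than a $\delta$ fraction of it. The rank drops each time, so every nonempty $R\subseteq X$ has a $\delta$-spread subset of size at least $\delta^r|R|$. Removing such subsets repeatedly partitions $X$ into at most $J$ spread pieces.

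Call a piece large if it has at least $4M$ members. Among the expanding families of large pieces, including the empty family, choose one that maximises $\Pi=\prod_i|P_i|$. Expansion gives $k<r$.

\emph{Counting.} Let $Y$ contain all members of the small pieces and one representative of each large piece, so $|Y|\le4MJ$. Order $X$ with $Y$ first. Suppose that $B$ contains no broken circuit, and write $B\setminus Y=\{b_1,\dots,b_t\}$. No $y\in Y$ lies in the span of the $b_i$, because the circuit that it forms with them would begin with $y$.

The pieces containing $b_1,\dots,b_t$ are therefore an expanding family of large pieces. Indeed, those indexed by $S\ne\emptyset$ contain the $|S|$ independent vectors $b_i$ and a representative outside their span. To specify $B$, choose $B\cap Y$, then this sequence of pieces, and then the $b_i$. Fact~\ref{fact:nbc} gives
\[
N\le(4MJ+1)^r(J+1)^r\,\Pi\le(5MJ)^{2r}\,\Pi .
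\]

\emph{Nesting.} Appending another copy of $P_i$ would increase $\Pi$, so it must destroy expansion. A violating set has to contain both the new index and $i$, and deleting the new index from it leaves a tight set containing $i$. By Lemma~\ref{lem:tight} there is a smallest tight set $S_i$ containing $i$.

Let $j\in S_i\setminus\{i\}$, and replace $P_j$ by a copy of $P_i$. By the same reasoning, a violation would give a tight set of the original family that contains $i$ but not $j$. There is none, so the new family is expanding. Maximality gives $|P_j|\ge|P_i|$.
\end{proof}

\begin{lemma}[Projection]\label{lem:project}
Let $P_1,\dots,P_k$, with $k\ge1$, be a nested expanding family of $\delta$-spread subsets of $X$. There is a linear map $\pi:\R^r\to\R^{k+1}$ that preserves these properties, keeps the members of $X$ nonzero and pairwise nonparallel, and satisfies $H(\pi X)\subseteq H(X)$ when $x$ is identified with $\pi x$.
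\end{lemma}
\begin{proof}
A generic $\pi$ has $\rk\pi Z=\min(\rk Z,k+1)$ for all $Z\subseteq X$. This preserves nonparallel pairs, expansion and tight sets. If $Z\subseteq P_i$ and $\rk\pi Z<\rk\pi P_i$, then $\rk Z<\rk P_i$, so $\pi P_i$ is $\delta$-spread. The inclusion follows from $\ip w{\pi x}=\ip{\pi^{\mathsf T}w}x$.
\end{proof}

\section{From expanding families to nearly parallel blocks}\label{sec:blocks}

Let $p=k+1\ge2$. A \emph{cone} in $\R^p$ is specified by a list of $p$ generators, with repetitions allowed, and consists of their combinations with all coefficients strictly positive. A vector $v$ \emph{crosses} the cone if $\ip v\cdot$ is positive at one generator and negative at another. If $v$ does not cross it, then $\ip v\cdot$ has a constant sign $\varsigma\in\{-,0,+\}$ on the cone, and has sign $0$ or $\varsigma$ at every generator.

\subsection{Random blocks}

\begin{lemma}[Cuttings]\label{lem:cutting}
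There is an absolute constant $C_0$ such that the following holds for $0<\delta\le\frac12$ and $M\ge(p/\delta)^{C_0p}$. For every finitely supported probability measure $\nu$ on $\R^p\setminus\{0\}$, the set $\R^p\setminus\{0\}$ can be partitioned into at most $M$ cones, each crossed with $\nu$-probability at most $\delta$.
\end{lemma}
\begin{proof}
Take the net of Fact~\ref{fact:net} with $\varepsilon=\delta/p^2$ and add the coordinate vectors. This gives $t=O(p^3\delta^{-1}\lg(p/\delta))$ vectors. Subdivide the arrangement of their orthogonal hyperplanes barycentrically: choose a vector in each nonzero relatively open face, and take one cone for each chain of faces.

A maximal chain is determined by $p$ hyperplanes that successively cut out its linear spans, and by a side of each. So there are at most $(2t)^p$ maximal chains and at most $(4t)^p\le M$ chains. The generators of one cone lie in the closure of one face, so no vector of the net is positive at one and negative at another. Each ordered pair of generators is thus separated with probability at most $\delta/p^2$.
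\end{proof}

\begin{lemma}\label{lem:block}
Let $\delta$ and $M$ be as in Lemma~\ref{lem:cutting}, let $P\subset\R^p\setminus\{0\}$ be finite, and let $m$ be an integer with $1\le m\le|P|/(2M)$. There are a random cone $\sigma$ and a random $m$-element set $A\subseteq P\cap\sigma$ such that:
\begin{enumerate}[label=(\alph*)]
\item a uniform member of $A$ equals any given vector with probability at most $2/|P|$;
\item every fixed $v\in\R^p$ crosses $\sigma$ with probability at most $2(p+1)\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Test vectors.} Apply Lemma~\ref{lem:cutting} to the uniform measure on $P$. Call the resulting cones test cones, and let $\mathcal T$ be the finite set of their generators.

Let $x$ be uniform in $P$. Given any partition into at most $M$ cones, let $\sigma(x)$ be the cone containing $x$, and assign to $u\in\mathcal T$ the payoff $\Pr[u\text{ crosses }\sigma(x)]$. Only finitely many payoff vectors occur. For each distribution on $\mathcal T$, Lemma~\ref{lem:cutting} supplies a partition with mean payoff at most $\delta$. By the minimax theorem there is a random partition, independent of $x$, for which every $u\in\mathcal T$ crosses $\sigma(x)$ with probability at most $\delta$.

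\emph{Other vectors.} The zero vector crosses nothing, so let $v$ lie in the test cone $\tau$. With probability at least $1-(p+1)\delta$, the vector $x$ does not cross $\tau$ and no generator of $\tau$ crosses $\sigma(x)$. In that event, say that $\ip ux\ge0$ for all generators $u$ of $\tau$; the other case is symmetric. Each such $u$ is then nonnegative at all generators of $\sigma(x)$, and so is $v$.

\emph{Equal sizes.} Divide the members of $P$ in each cone into sets of size $m$, leaving fewer than $m$ over. Condition on $x$ not being left over, an event of probability at least $\frac12$. Let $\sigma=\sigma(x)$, and let $A$ be the set containing $x$. Given $A$, the vector $x$ is uniform in $A$. Conditioning at most doubles probabilities, which gives (a) and (b).
\end{proof}

\subsection{Block systems}

Let $A_1,\dots,A_k$ be sets of affine functions on $\R^k$, called \emph{blocks}, with sizes $m_i\ge2$ and with no two members of a block proportional. Put $\Gamma=[m_1]\times\dots\times[m_k]$. A \emph{transversal} takes one member $a_l$ from each block $A_l$.

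For $i\ne j$, an \emph{$(i,j)$-tuple} takes an ordered pair of distinct members from $A_i$, nothing from $A_j$, and one member from each other block. There are at most $|\Gamma|m_i/m_j$ of these. Such a tuple is a \emph{kink} if its $k$ gradients are linearly independent and its common zero $u$ satisfies
\[
\min_{b\in A_j}b(u)\le0\le\max_{b\in A_j}b(u).
\]
Thus a kink records two hyperplanes of $A_i$ meeting within the range swept by $A_j$.

\begin{definition}
The blocks form a \emph{$\kappa$-system} if:
\begin{enumerate}[label=(B\arabic*)]
\item $\det(\nabla a_1,\dots,\nabla a_k)$ has the same nonzero sign for all transversals;
\item for all $i\ne j$, at most $\kappa|\Gamma|m_i/m_j$ of the $(i,j)$-tuples are kinks;
\item every $i$ lies in a set $S_i\subseteq[k]$ such that $m_j\ge m_i$ for $j\in S_i$, and $\bigcup_{j\in S_i}A_j$ spans a space of dimension at most $|S_i|+1$.
\end{enumerate}
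\end{definition}

\begin{proposition}\label{prop:blocks}
Let $0<\delta\le1/(32kp^k)$ and $M\ge(p/\delta)^{C_0p}$. Let $P_1,\dots,P_k\subset\R^p\setminus\{0\}$ be a nested expanding family of $\delta$-spread sets, each with no parallel pair and with $|P_i|\ge4M$. Let $m_i$ be the largest power of two not exceeding $|P_i|/(2M)$. There are $e\ne0$ and sets $A_i\subseteq P_i$ of size $m_i$ such that the functions $w\mapsto\ip wa$, $a\in A_i$, form a $40k^3\delta$-system on $\{w:\ip we=1\}\cong\R^k$.
\end{proposition}
\begin{proof}
By Fact~\ref{fact:rado} we can choose $e$ so that $\det(e,\cdot,\dots,\cdot)$ is nonzero on $U_1\times\dots\times U_k$. The determinant in (B1) is a fixed nonzero multiple of this form.

Draw $(A_i,\sigma_i)$ from Lemma~\ref{lem:block}, and draw an ordered pair $a_i,a_i'$ of distinct members uniformly from $A_i$. Do this independently for each $i$. Then $a_i$ lies in a given proper subspace of $U_i$ with probability at most $2\delta$. A vector that depends only on the other indices crosses $\sigma_i$ with probability at most $2(k+2)\delta\le6k\delta$. Property (B3) always holds, because the family is nested.

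\emph{Property (B1).} Let $\varsigma$ be the sign of $\det(e,a_1,\dots,a_k)$. By Lemma~\ref{lem:multi}, $\Pr[\varsigma=0]\le2k\delta$. For each $j$ and each choice of generators $g_l$ of $\sigma_l$, $l<j$, consider the linear functional
\[
\det(e,g_1,\dots,g_{j-1},\,\cdot\,,a_{j+1},\dots,a_k).
\]
There are at most $p^k$ of these in all. With probability at least $1-8kp^k\delta\ge\frac34$, we have $\varsigma\ne0$ and none of them crosses its cone $\sigma_j$.

In that event, induction on $j$ shows that every $\det(e,g_1,\dots,g_j,a_{j+1},\dots,a_k)$ has sign $0$ or $\varsigma$. The determinant of any transversal is a combination, with strictly positive coefficients, of all the determinants with $j=k$. These are not all zero, so (B1) holds.

\emph{Dependencies.} Fix $i$ and let $F=\spn(a_i,a_i')$, a plane. By Lemma~\ref{lem:tight}, the maximal tight subsets of $[k]\setminus\{i\}$ are disjoint, so there are at most $k$ of them. For each such $S$, expansion gives $U_i\not\subseteq U_S$. With probability at least $1-2k\delta$, therefore, $a_i$ lies in none of these spaces $U_S$. Then
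\[
\dim(U_S+F)\ge|S|+2\qquad\text{for all }S\subseteq[k]\setminus\{i\}.
\]
Fact~\ref{fact:rado}, applied in $\R^p/F$, shows that $\det(a_i,a_i',\cdot,\dots,\cdot)$ is nonzero on $\prod_{l\ne i}U_l$. By Lemma~\ref{lem:multi},
\begin{equation}\label{eq:dep}
\Pr[a_i',a_1,\dots,a_k\text{ are linearly dependent}]\le4k\delta .
\end{equation}

\emph{Property (B2).} Suppose that $a_i,a_i'$ and the $a_l$ with $l\ne i,j$ form a kink with common zero $u$. Either $u$ crosses $\sigma_j$, or it has constant sign on $A_j$. The first event has probability at most $6k\delta$, since $u$ does not depend on the index $j$. In the second, the sign must be $0$. Then $u$ is orthogonal to all $k+1$ vectors in \eqref{eq:dep}, and they are dependent.

The expected fraction of kinks among the $(i,j)$-tuples is thus at most $10k\delta$. By Markov's inequality, all these fractions are at most $40k^3\delta$ with probability at least $\frac34$. Some outcome satisfies both (B1) and (B2).
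\end{proof}

\section{From blocks to a grid game}\label{sec:levels}

Write $\Gamma_{-i}$ and $z_{-i}$ for the grid $\Gamma$ and a point $z\in\Gamma$ with coordinate $i$ omitted. For $j\ne i$, a \emph{$j$-edge} of $\Gamma_{-i}$ is a pair $y,y'$ in which $y'$ is obtained from $y$ by adding $1$ to coordinate $j$.

\begin{definition}
A \emph{$\gamma$-grid} in a class $H$ consists of sets $A_i$ of $m_i$ domain points, a \emph{height} $\eta_a:\Gamma_{-i}\to[m_i]$ for each $a\in A_i$, and a set $\Gamma_0\subseteq\Gamma$, such that:
\begin{enumerate}[label=(G\arabic*)]
\item for each $y\in\Gamma_{-i}$, the map $a\mapsto\eta_a(y)$ is a bijection from $A_i$ to $[m_i]$;
\item for all $i\ne j$,
\[
\sum_{a\in A_i}\ \sum_{j\text{-edges }y,y'}|\eta_a(y')-\eta_a(y)|\le\gamma|\Gamma|\,\frac{m_i}{m_j};
\]
\item $|\Gamma_0|\ge(1-\gamma)|\Gamma|$, and each $z\in\Gamma_0$ has a hypothesis $h_z\in H$ with
\[
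h_z(a)=\mathbf 1[\eta_a(z_{-i})\le z_i]\qquad(i\in[k],\ a\in A_i).
\]
\end{enumerate}
\end{definition}

A $0$-grid is a product of $k$ chains of thresholds. For $\gamma>0$ the thresholds may tilt and bend, with average slope at most $\gamma$ when the grid is scaled to a unit cube.

\begin{proposition}\label{prop:levels}
Every $\kappa$-system gives a $2k^2\kappa$-grid in the class of functions $a\mapsto\mathbf 1[a(w)>0]$, $w\in\R^k$. Each $h_z$ is realised by a nonempty open set of points $w$.
\end{proposition}
\begin{proof}
By (B1), the blocks are disjoint and each transversal has a unique common zero, its \emph{vertex}.

\emph{Step 1: perturbation.} Replace each function $a$ by $\tilde a$, obtained through a small generic change of its constant term. We can arrange the following.
\begin{enumerate}[label=(\roman*)]
\item Perturbed functions with a common zero have linearly independent gradients.
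\item Every kink of the perturbed blocks is a kink of the original blocks.
\item A function that is nonzero at the vertex of a transversal keeps its sign when the function and the transversal are perturbed.
\end{enumerate}
Condition (i) excludes finitely many proper affine subspaces of constant terms. The other two hold for small changes, because they preserve finitely many strict inequalities.

\emph{Step 2: levels.} Say that $f:\R^k\to\R$ has \emph{type $i$} if, for all $w,w'$,
\[
\min_{a\in A_i}\ip{\nabla a}{w'-w}\le f(w')-f(w)\le\max_{a\in A_i}\ip{\nabla a}{w'-w}.
\]
Equivalently, each difference equals $\ip g{w'-w}$ for some $g$ in the convex hull $K_i$ of the gradients of $A_i$. Let $\lambda_{i,t}(w)$ be the $t$-th largest of the values $\tilde a(w)$, $a\in A_i$. The functions $\tilde a$ and $\lambda_{i,t}$, and their convex combinations, have type $i$.

By (B1) and multilinearity, the determinant has a constant nonzero sign on the compact set $K_1\times\dots\times K_k$. So there is $c>0$ such that every map $f=(f_1,\dots,f_k)$ with $f_i$ of type $i$ satisfies
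\begin{equation}\label{eq:expand}
|f(w')-f(w)|\ge c\,|w'-w| .
\end{equation}
Such a map is continuous and injective. Its image is closed by \eqref{eq:expand} and open by invariance of domain, so it has exactly one zero.

For $z\in\Gamma$, let $w(z)$ be the common zero of the $\lambda_{i,z_i}$. By (i), exactly one perturbed member of each block vanishes there. Hence exactly $z_i$ perturbed members of $A_i$ are nonnegative at $w(z)$. The vanishing transversal determines $w(z)$ and therefore $z$, so this is a bijection between $\Gamma$ and the transversals.

\emph{Step 3: heights.} For $y\in\Gamma_{-i}$, let $\mathcal C(y)$ be the set on which $\lambda_{l,y_l}=0$ for all $l\ne i$. By Step 2, each $\tilde a$ with $a\in A_i$ vanishes at exactly one point of $\mathcal C(y)$. That point is $w(z)$ for a unique $z$ with $z_{-i}=y$, and we put $\eta_a(y)=z_i$. Property (G1) follows.

If $w\ne w'$ lie in $\mathcal C(y)$, then $w'-w$ is orthogonal to some $g_l\in K_l$ for each $l\ne i$. As a function of $g_i$, the determinant $\det(g_1,\dots,g_k)$ is therefore a nonzero multiple of $\ip{g_i}{w'-w}$. So the members of $A_i$ either all increase or all decrease from $w$ to $w'$. They increase when $z_i$ increases, since more of them become nonnegative. Consequently
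\begin{equation}\label{eq:sign}
\operatorname{sign}\tilde a(w(z))=\operatorname{sign}\bigl(z_i-\eta_a(z_{-i})\bigr)\qquad(a\in A_i,\ z\in\Gamma).
\end{equation}

\emph{Step 4: variation.} Let $y,y'$ be a $j$-edge of $\Gamma_{-i}$. The sum $\sum_a|\eta_a(y')-\eta_a(y)|$ is at most the number of ordered pairs $a,a'\in A_i$ whose heights are ordered differently at $y$ and $y'$. For such a pair and $0\le\theta\le1$, let $w_\theta$ be the common zero of
\[
\tilde a,\qquad(1-\theta)\lambda_{j,y_j}+\theta\lambda_{j,y_j+1},\qquad\lambda_{l,y_l}\quad(l\ne i,j).
\]
It is continuous in $\theta$ by \eqref{eq:expand}. By \eqref{eq:sign}, $\tilde a'$ has opposite signs at $w_0$ and $w_1$, so it vanishes at some $u=w_\theta$ with $0<\theta<1$.

The functions $\tilde a,\tilde a'$ and a perturbed member of each $A_l$, $l\ne i,j$, vanish at $u$. By (i), their gradients are independent and no other perturbed function vanishes there. It follows that $\lambda_{j,y_j}(u)>0>\lambda_{j,y_j+1}(u)$, so they form a kink. This kink determines $a,a'$ and $u$. It also determines $y$, since $y_l$ is the number of perturbed members of $A_l$ that are nonnegative at $u$, for every $l\ne i$. No kink is charged twice, and (ii) and (B2) give (G2) with constant $\kappa$.

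\emph{Step 5: removing the perturbation.} Call a transversal \emph{simple} if no other original function vanishes at its original vertex. Let $\Gamma_0$ correspond to the simple transversals under the bijection of Step 2. For $z\in\Gamma_0$, move slightly from the original vertex so that all members of the transversal become positive. By (iii) and \eqref{eq:sign}, an open set of points realises the labels in (G3). It remains to count the transversals that are not simple.

Let $u$ be the vertex of such a transversal, and let $t_l$ members of $A_l$ vanish at $u$. Exactly $\prod_lt_l$ transversals have this vertex. Among the indices with $t_i\ge2$, choose $i$ to maximise $t_i/m_i$. Take a transversal $a_1,\dots,a_k$ vanishing at $u$, and another member $a'\in A_i$ vanishing there. The $a_l$ form a basis of the affine functions vanishing at $u$, so $a'=\sum_lc_la_l$. Since $a'$ is not proportional to $a_i$, there is $j\ne i$ with $c_j\ne0$. We claim that
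\begin{equation}\label{eq:ratio}
t_j/m_j\le t_i/m_i .
\end{equation}
This is clear if $t_j\ge2$ or $t_i=m_i$. Otherwise $t_j=1$ and some member of $A_i$ is nonzero at $u$. Within the space in (B3), the functions vanishing at $u$ then form a subspace of dimension at most $|S_i|$. It is spanned by the $a_l$ with $l\in S_i$, and it contains $a'$. Hence $j\in S_i$ and $m_j\ge m_i$, which proves \eqref{eq:ratio}.

Replacing $a_j$ by $a'$ gives an $(i,j)$-kink with common zero $u$. Let $\mathcal K_{ij}(u)$ be the number of such kinks. Each arises from at most $t_j$ choices of the transversal and $a'$, so \eqref{eq:ratio} gives
\[
(t_i-1)\prod_lt_l\ \le\ t_i\sum_{j\ne i}\frac{m_j}{m_i}\,\mathcal K_{ij}(u).
\]
Now use $t_i\le2(t_i-1)$ and sum over $u$. By (B2), at most $2k^2\kappa|\Gamma|$ transversals are not simple.
\end{proof}

\section{Solving the grid game}\label{sec:game}

\begin{proposition}\label{prop:game}
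Let $H$ contain a $\gamma$-grid whose sides $m_i\ge2$ are powers of two, and put $\ell=\lg|\Gamma|$. If $\gamma\le2^{-k-15}\ell^{-4}$, then
\[
\Ldim(H)\ge\ell-k(2\lg\ell+17).
\]
\end{proposition}
\begin{proof}
Let $T$ be the power of two with $6400\ell^2\le T<12800\ell^2$, and let $\beta=2/\sqrt T\le1/(40\ell)$. We first delete at most half of the grid, so that closely spaced coordinate thresholds can be queried exactly on the rest, at every scale.

\emph{Step 1: windows.} Direction $i$ is \emph{active} at scale $s\in\{0,1,\dots\}$ if $m_i2^{-s}\ge2$. There are $\ell$ active pairs $(s,i)$. A \emph{window} of scale $s$ is a box $W=W_1\times\dots\times W_k$ of the following form. For $s=0$ it is $\Gamma$. For $s\ge1$ and active $i$, divide $[m_i]$ into $2^s$ equal intervals and let $W_i$ be the union of two consecutive ones. For inactive $i$, let $W_i$ be a single point.

At a fixed scale, each element of $[m_i]$ lies in at most two choices of $W_i$. The lengths $L_i=|W_i|$ satisfy $L_i/m_i=\min(1,2^{1-s})$ in all active directions.

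\emph{Step 2: marked thresholds.} Fix an active pair $(s,i)$. For a window $W$ of this scale and $t\in[m_i]$, put
\[
\operatorname{err}(W_{-i},t)=\min_{a\in A_i}\sum_{y\in W_{-i}}|\eta_a(y)-t|,
\]
and let $a(W,i,t)$ be a minimiser. For this point $a$, the labels $\mathbf 1[\eta_a(z_{-i})\le z_i]$ and $\mathbf 1[t\le z_i]$ differ at no more than $\operatorname{err}(W_{-i},t)$ points $z\in W$.

For any $y_0\in W_{-i}$, we may bound the minimum by using the member of height $t$ at $y_0$. Sum over $t$, use (G1), and average over $y_0$. This gives
\[
\sum_{t\in[m_i]}\operatorname{err}(W_{-i},t)\le\sum_{a\in A_i}\frac1{|W_{-i}|}\sum_{y_0,y\in W_{-i}}|\eta_a(y)-\eta_a(y_0)|
\le\sum_{a\in A_i}\ \sum_{j\ne i\text{ active}}L_j\,V_j(a,W_{-i}),
\]
where $V_j(a,W_{-i})$ is the sum of the absolute changes of $\eta_a$ along the $j$-edges inside $W_{-i}$. For the last inequality, pass from $y_0$ to $y$ one coordinate at a time. The change in coordinate $j$ takes place on a uniformly distributed line in that direction, and there are $|W_{-i}|/L_j$ such lines.

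Each edge lies in at most $2^{k-1}$ choices of $W_{-i}$, and $L_jm_i/m_j=L_i$ for active $j$. So (G2) yields
\[
\sum_W\sum_{t\in W_i}\operatorname{err}(W_{-i},t)\le2^kk\gamma|\Gamma|L_i .
\]
Let $g=\max(1,L_i/T)$, an integer. Some residue class of $t$ modulo $g$ contributes at most $2^kk\gamma|\Gamma|T$ to this sum. Call its members \emph{marked} for $(s,i)$.

For each active pair, each window of that scale and each marked $t\in W_i$, delete from $\Gamma_0$ the points of $W$ at which the two labels differ. Let $G$ be the remaining set. Since $k\le\ell$,
\[
|\Gamma\setminus G|\le(1+2^kk\ell T)\gamma|\Gamma|\le\tfrac12|\Gamma| .
\]
For every marked $t\in W_i$ we now have
\begin{equation}\label{eq:exact}
h_z\bigl(a(W,i,t)\bigr)=\mathbf 1[t\le z_i]\qquad(z\in G\cap W).
\end{equation}

\emph{Step 3: adversary moves.} The adversary maintains a box $B$ such that all $h_z$ with $z\in G\cap B$ agree with the labels given so far. Its potential is
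\[
\Phi(B)=\frac{|G\cap B|^2}{|B|}.
\]
It starts from $B=\Gamma$, where $\Phi\ge2^{\ell-2}$, and stops when $B$ is one point.

Let $B$ have sides $n_1,\dots,n_k$. Among the directions with $n_i\ge2$, choose one maximising $n_i/m_i$, and take $s$ with $2^{-s-1}<n_i/m_i\le2^{-s}$. Every direction with $n_j\ge2$ is then active at scale $s$. The box lies in a window $W$ of that scale, and $L_i<4n_i$. The marked thresholds cut $B$ into slabs of width at most $\max(1,4n_i/T)$. There are three moves.
\begin{enumerate}[label=(\alph*)]
\item If $n_i\le T$, fix coordinate $i$ at the value that keeps the most points of $G\cap B$. This divides $\Phi$ by at most $T$, and happens at most once for each $i$.
\item If $n_i>T$ and a slab holds at least a $\beta$ fraction of $G\cap B$, replace $B$ by that slab. It has at most a fraction $4/T=\beta^2$ of the volume, so $\Phi$ does not decrease.
\item Otherwise, use \eqref{eq:exact} to query a marked threshold for which both sides have potential at least $(\frac12-5\beta)\Phi(B)$, and keep the side selected by the label.
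\end{enumerate}

We check that the threshold in (c) exists. For an initial run of slabs, let $\alpha$ and $\omega$ be its shares of $G\cap B$ and of $B$. Take the shortest run with $\alpha^2/\omega\ge\frac12$; the whole box qualifies. The two sides have relative potentials $\alpha^2/\omega$ and $(1-\alpha)^2/(1-\omega)$.

If $\alpha\le\frac14$, the run is proper and the second quantity is at least $\frac9{16}$. If $\alpha>\frac14$, removing the last slab leaves shares $\alpha'\ge\alpha-\beta\ge(1-4\beta)\alpha$ and $0<\omega'\le\omega$. By minimality, and since $\beta\le\frac1{40}$,
\[
\frac{\alpha^2}{\omega}\le(1-4\beta)^{-2}\,\frac{\alpha'^2}{\omega'}<\frac12+5\beta<1 .
\]
So the run is again proper. The two relative potentials sum to at least $1$ by Cauchy--Schwarz, and the second is therefore at least $\frac12-5\beta$.

\emph{Step 4: the total.} Every move shrinks $B$ and keeps $\Phi$ positive. Hence both labels are consistent at each query, and the game ends with $\Phi=1$. If it has $D\le\ell$ queries, then $(1-10\beta)^D\ge\frac34$, and
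\[
1\ge2^{\ell-2}\,T^{-k}\,2^{-D}(1-10\beta)^D\ge2^{\ell-3-D}\,T^{-k}.
\]
So every play has at least $\ell-3-k\lg T\ge\ell-k(2\lg\ell+17)$ queries, and Fact~\ref{fact:game} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Fact~\ref{fact:game}. For the lower bound, note that $N\ge2^r\ge4$ and put
\begin{equation}\label{eq:param}
\delta=2^{-22}\,r^{-r-9}(\lg N)^{-4},\qquad M=\bigl\lceil(r/\delta)^{C_0r}\bigr\rceil,\qquad \Delta=r^3\lg r+r^2\lg\lg N .
\end{equation}
Then $r\lg M=O(\Delta)$, and $r\lg J=O(\Delta)$ for the number $J$ of Proposition~\ref{prop:family}.

Let $P_1,\dots,P_k$, with $k\ge1$, be any nested expanding family of $\delta$-spread subsets of $X$ with $|P_i|\ge4M$. Apply Lemma~\ref{lem:project}, and then Proposition~\ref{prop:blocks}, whose conditions hold because $p=k+1\le r$. Proposition~\ref{prop:levels} gives a $\gamma$-grid with $\gamma=80k^5\delta$ and sides $m_i\ge|P_i|/(4M)$. Its hypotheses can be taken in $H(\pi X)\subseteq H(X)$, since each is realised on an open set. Moreover $\ell\le r\lg N$, so
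\[
\gamma\le2^{-15}r^{-r}(r\lg N)^{-4}\le2^{-k-15}\ell^{-4}.
\]
Proposition~\ref{prop:game} now gives
\begin{equation}\label{eq:family}
\Ldim(H(X))\ge\sum_i\lg|P_i|-k\lg(4M)-k(2\lg\ell+17)=\sum_i\lg|P_i|-O(\Delta).
\end{equation}
The final bound is trivial for the empty family. Proposition~\ref{prop:family} supplies a family with $\sum_i\lg|P_i|\ge\lg N-O(\Delta)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Apply Theorem~\ref{thm:main} with $2\le r\le d+1$ and $N\le2n^d$. In general position $N=\Theta_d(n^d)$ \cite{cover}.
\end{proof}

\section{Grids of arbitrary dimension}\label{sec:high}

Fix $0<\varepsilon<\frac14$. Until the last paragraph of this section, $d$ is large in terms of $\varepsilon$, and all estimates are uniform in $q\ge2$. The adversary will bisect a set of weight vectors by volume. It must do so with hyperplanes that come from grid points, down to an exponentially small scale.

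Put $n=d-\lceil\lg(4d)\rceil-1$. The last $d-n$ coordinates, read as digits in base $q$, encode every integer $j\in[-nq,nq]$ by an affine function. Subtract $(q+1)/2$ from each of the first $n$ coordinates and call the resulting vector $y$. For $w_0\in[0,1]$ and $w\in[0,1]^n$,
\[
h_w(y,j)=\mathbf 1[w_0+\ip wy>j]
\]
is a halfspace on the grid. Let $\sigma^2=(q^2-1)/12\ge\frac14$. When $y$ is uniform, the coordinates of $y/\sigma$ are independent, have mean $0$ and variance $1$, and are at most $\sqrt3$ in absolute value.

\subsection{Typical weights}

Put $\theta=q^{-(1-\varepsilon)n}$, and let $Z(w)$ be the set of $y$ for which $w_0+\ip wy$ is within $\theta$ of an integer. That integer always lies in $[-nq,nq]$. Call $w$ \emph{typical} if $Z(w)\ne\emptyset$ and, for every monomial in $y/\sigma$ of degree at most $\sqrt n$, the mean over $Z(w)$ is within $2^{-\varepsilon n/5}$ of the mean over all $y$.

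\begin{lemma}\label{lem:typical}
For some $w_0$, the set $\mathcal G\subseteq[0,1]^n$ of typical weights has volume at least $\frac12$.
\end{lemma}
\begin{proof}
Choose $w_0$ and $w$ uniformly. For $y\ne y'$, the difference $y-y'$ is a nonzero integer vector. So the residues of $w_0+\ip wy$ modulo $1$ are uniform and pairwise independent.

Let $\Lambda=2\theta q^n\ge2^{\varepsilon n}$. For a monomial $f$ as above, the sum of $f$ over $Z(w)$ has mean $\Lambda\E f$ and variance at most $3^{\sqrt n}\Lambda$. There are at most $(n+1)^{\sqrt n}$ monomials, including $f=1$. By Chebyshev's inequality, all their sums are within $\Lambda^{3/4}$ of their means, except with probability at most $(3n+3)^{\sqrt n}\Lambda^{-1/2}\le\frac12$. Dividing by $|Z(w)|$ then leaves an error of $O(3^{\sqrt n/2}\Lambda^{-1/4})$, which is below $2^{-\varepsilon n/5}$. Averaging over $w_0$ finishes the proof.
\end{proof}

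We fix such a $w_0$.

\subsection{Balanced queries}

\begin{lemma}\label{lem:balanced}
Let $\rho\ge n\theta$, and let $V\subseteq\mathcal G$ be measurable with positive volume. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item all $v,v'\in V$ satisfy $\|v-v'\|_2\le2\rho$ and $\|v-v'\|_\infty\le\rho n^{-1/4}$;
\item no closed Euclidean ball of radius $\rho/2$ holds more than a $1/n$ fraction of $V$.
\end{enumerate}
If $n$ is large in terms of $\varepsilon$, some grid point receives each label from at least a $\frac12-\varepsilon$ fraction of the weights in $V$.
\end{lemma}
\begin{proof}
Suppose that there are counterexamples with $n\to\infty$, where $q$ may vary with $n$. Choose $v_0$ uniformly in $V$ and $y$ uniformly in $Z(v_0)$, and let $j$ be the integer nearest to $w_0+\ip{v_0}y$. Let $R$ be the fraction of $v\in V$ with $h_v(y,j)=0$. We show that $R$ tends in law to the uniform distribution on $[0,1]$, which contradicts $|R-\frac12|>\varepsilon$.

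\emph{Moments of $R$.} Fix $t\ge1$. Choose $v_1,\dots,v_t$ independently and uniformly in $V$, and put $u_l=(v_l-v_0)/\rho$. Then
\begin{equation}\label{eq:moment}
\E R^t=\Pr\bigl[\zeta+\ip{u_l}{y/\sigma}\le0\text{ for all }l\in[t]\bigr],
\qquad\zeta=\frac{w_0+\ip{v_0}y-j}{\rho\sigma},
\end{equation}
where $|\zeta|\le2/n$. By (ii), all $\|u_l\|_2\ge\frac12$ except with probability at most $t/n$.

\emph{Gaussian comparison.} Condition on $v_0,\dots,v_t$ with this property. We claim that, uniformly in these points, the probability in \eqref{eq:moment} is
\begin{equation}\label{eq:gauss}
\Pr\bigl[\ip{u_l}g<0\text{ for all }l\in[t]\bigr]+o(1),
\end{equation}
where $g$ is a standard Gaussian vector in $\R^n$. By compactness it suffices to check this along sequences for which the Gram matrix of $u_1,\dots,u_t$ converges to a matrix $\Sigma$.

First let $y$ be uniform over its whole range. The vector $(\ip{u_l}{y/\sigma})_{l\le t}$ has mean zero and covariance tending to $\Sigma$. By (i) and independence, its joint cumulants of order $s\ge3$ are $O_s(n^{-(s-2)/4})$. Its moments therefore tend to those of $\mathcal N(0,\Sigma)$.

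Since $v_0$ is typical and $\|u_l\|_1\le2\sqrt n$, restricting $y$ to $Z(v_0)$ changes a moment of fixed order $s$ by at most $(2\sqrt n)^s2^{-\varepsilon n/5}=o(1)$. A Gaussian law is determined by its moments, so the restricted vector also tends in law to $\mathcal N(0,\Sigma)$. The diagonal entries of $\Sigma$ are at least $\frac14$, so this law gives measure zero to the boundary of the negative orthant. Both probabilities being compared thus tend to the measure of that orthant, which proves \eqref{eq:gauss}.

\emph{Symmetry.} The event in \eqref{eq:gauss} says that $\ip{v_0}g$ is the largest of $\ip{v_0}g,\dots,\ip{v_t}g$. When the $v_l$ are random, these numbers are exchangeable and almost surely distinct. Hence $\E R^t\to1/(t+1)$ for every $t$. These are the moments of the uniform distribution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

\emph{Upper bound.} The class has at most $2q^{d^2}$ members \cite{cover}, so its dimension is at most $d^2\lg q+1$.

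\emph{Lower bound for large $d$.} The adversary maintains a set $V\subseteq\mathcal G$ of weights consistent with the labels so far, inside a ball with some centre $c$ and radius $\rho$. It starts with $V=\mathcal G$ and $\rho=\sqrt n$. While $\rho\ge n\theta$, it plays the following stage.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Round each coordinate of $(v-c)/\rho$ to the nearest multiple of $n^{-1/4}$. At most $4\sqrt n$ rounded coordinates are nonzero, so there are at most $n^{8\sqrt n}$ outcomes. Keep the part of $V$ with the most likely outcome. Condition (i) of Lemma~\ref{lem:balanced} now holds for the rest of the stage.
\item While condition (ii) holds, query the point given by the lemma and keep the weights that agree with its label. This ends, because no point can be queried twice.
\item Restrict $V$ to a ball of radius $\rho/2$ holding more than a $1/n$ fraction of it, and halve $\rho$.
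\end{enumerate}
There are at most $n\lg q$ stages, and the final volume is at most $(2n\theta)^n$. If a play has $D$ queries, then
\[
\tfrac12\,n^{-(8\sqrt n+1)n\lg q}\,\bigl(\tfrac12-\varepsilon\bigr)^D\le(2n)^n\,q^{-(1-\varepsilon)n^2}.
\]
Since $n=d-O(\lg d)$, taking logarithms gives
\[
D\ge\frac{1-\varepsilon-o(1)}{1-\lg(1-2\varepsilon)}\,d^2\lg q .
\]
As $\varepsilon$ was arbitrary, the theorem holds when $d\to\infty$, uniformly in $q$.

\emph{Lower bound for fixed $d$.} Let $X=\{(1,x):x\in[q]^d\}$, of rank $d+1$. A hyperplane contains at most $q^{d-1}$ grid points, so $X$ is $(1/q)$-spread. The family of $d$ copies of $X$ is expanding, and it is nested with $S_i=[d]$. The numbers $1/\delta$ and $M$ in \eqref{eq:param} are bounded by polynomials in $\lg q$. For large $q$ we can therefore apply \eqref{eq:family}, which gives $\Ldim\ge d^2\lg q-O_d(\lg\lg q)$. The two lower bounds together cover every sequence with $q^d\to\infty$.\hfill\qedsymbol

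\section{Implications for deterministic learners}\label{sec:det}

\begin{remark}[Halving is nearly optimal]
On any $n$ points in $\R^d$, the worst case of the halving algorithm exceeds that of the best learner by $O_d(\lg\lg n)$. This remains true when the competing learner is designed for the particular point set and has unlimited computing time. Lifting the points by their monomials gives the same conclusion for polynomial threshold functions of any fixed degree in fixed dimension.
\end{remark}

\begin{remark}[Linear dependencies nearly determine the dimension]
By Fact~\ref{fact:nbc}, $N$ depends only on which subsets of $X$ are linearly dependent. Two configurations with the same matroid thus have the same Littlestone dimension up to the error in Theorem~\ref{thm:main}, whatever their order types. For example, convex position and a uniformly random planar set both cost $2\lg n+O(\lg\lg n)$ mistakes.
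\end{remark}

\begin{remark}[Some loss is necessary]\label{rem:loss}
Three pairwise nonparallel vectors in a plane have six dichotomies and dimension $2$. Place such triples in $r/2$ independent planes. The dimension adds over products (see \cite{daga}), so $\lg N-\Ldim=\frac r2\lg\frac32$. The error in Theorem~\ref{thm:main} must therefore grow at least linearly with $r$. The theorem also fails for subclasses: the singletons on $n$ points in convex position are halfspaces and have dimension $1$.
\end{remark}

\section{Randomised learners}\label{sec:random}

By a theorem of Filmus, Hanneke, Mehalel and Moran \cite{filmus}, $2\RL(H)$ is the supremum, over full binary trees shattered by $H$, of the expected length of a branch chosen by fair coin tosses.

\begin{proof}[Proof of Corollary~\ref{cor:random}]
A complete shattered tree gives $2\RL(H)\ge\Ldim(H)$. In any shattered tree, the expected branch length equals the entropy of the leaf reached, and there are at most $|H|$ leaves. Hence $2\RL(H)\le\lg|H|$. Now apply Theorems~\ref{thm:main} and~\ref{thm:grid}, with $\lg|H|\le d^2\lg q+1$ in the second case.
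\end{proof}

The factor of two that Daga and Ramu \cite{daga} found between the deterministic and randomised rates for intervals therefore holds for halfspaces on all point sets of fixed dimension, and on all grids.

\section{Conclusion}\label{sec:open}

In fixed dimension, the optimal mistake bound for halfspaces is the logarithm of the number of dichotomies, up to a doubly logarithmic error. The reason is that every real arrangement contains a slightly distorted product of threshold chains, whose size has nearly the same logarithm as the number of cells. On integer grids the counting bound stays asymptotically exact as the dimension grows, because a random grid hyperplane passing close to a typical weight vector cuts off a nearly uniform fraction of the remaining weights.

\subsection{Limitations and open problems}

Theorem~\ref{thm:main} is informative only when $\lg N$ is large compared with $r^3\lg r$. Below that range we treat only grids, and the compactness argument in Lemma~\ref{lem:balanced} gives no rate. Three questions remain.
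\begin{enumerate}[label=(\arabic*)]
\item Is $\lg N-\Ldim(H(X))$ bounded by a function of $r$ alone? The term $\lg\lg N$ enters twice: in the number of pieces in Proposition~\ref{prop:family}, and in the sum over scales in Proposition~\ref{prop:game}.
\item Is $\Ldim(H(X))=(1-o(1))\lg N$ whenever $(\lg N)/r\to\infty$? Remark~\ref{rem:loss} shows that some such condition is needed.
\item What is the second-order term of the optimal mistake bound for Boolean threshold functions, and does Theorem~\ref{thm:grid} extend to polynomial threshold functions of fixed degree on the cube?
\end{enumerate}

\end{document}
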